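# A Short Convergence Proof for Smooth Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Shi and Niles-Weed compute Schrödinger bridges with smooth Gaussian priors by belief propagation on phase space. Their main theorem identifies this method with cyclic Sinkhorn iteration, describes its fixed point, and bounds the number of iterations by $\tilde O(KC_{\max}/\varepsilon)$. We give a short, self-contained proof of all three assertions. The iteration bound was originally deduced from an analysis of the greedy Sinkhorn algorithm. Here it is proved for the cyclic algorithm itself, by a layer-cake decomposition of a single iteration. We measure accuracy by the $\ell_1$ violation of the constraints, and show that the bound is false under two stronger readings.

## 1 Introduction

In *trajectory inference*, one observes the distributions $\mu_0,\dots,\mu_K$ of a population at $K+1\ge2$ times and seeks the paths of its members. Suppose that $\mu_k$ has finite support $\mathcal X_k$, and let $\Pi$ be the set of probability measures on $\mathcal X=\prod_k\mathcal X_k$ with these marginals. The *multi-marginal Schrödinger bridge* solves

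$$
\min_{P\in\Pi}\ \langle C,P\rangle+\mathrm D\Big(P\,\Big|\bigotimes_k\mu_k\Big),\tag{1}
$$

where $e^{-C}$ is proportional to the density of a prior process at the observation times. (Notation is collected in Appendix A.)

Hong, Shi and Niles-Weed [10] proposed a message passing algorithm for (1) that accommodates smooth priors. The proof of their main result [10, Theorem 5.1] combines a nested induction on the messages, a lemma comparing (1) with a problem on phase space, and the complexity analysis of Lin, Ho, Cuturi and Jordan [12]. The last ingredient carries the quantitative content. However, it concerns an algorithm that always corrects the worst marginal, whereas message passing corrects the marginals in a fixed order.

**Our contributions:**

- We prove the whole theorem directly. The only named tools are Tonelli's theorem, Lagrange multipliers, and the inequalities of Pinsker and Cauchy–Schwarz.
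- We replace the appeal to [12] by an elementary decomposition over intervals of coordinates. It gives the stated rate for the cyclic order, from any initialization, with explicit constants that do not depend on the supports' sizes or the smallest atoms.
- We make the notion of accuracy precise. Two examples, which are not needed for the proof, rule out stronger readings.

## 2 Prior work

Implementing iterative scaling by belief propagation goes back to Teh and Welling [15], and was developed for transport and hidden Markov models in [9, 13]. Our proof of the equivalence is the usual forward–backward identity in operator form. The entropy identity that identifies the optimizer is due to Csiszár [5].

For two marginals, Altschuler, Weed and Rigollet [2] measured the progress of Sinkhorn's algorithm with Pinsker's inequality and restored feasibility by a rank-one correction. Dvurechensky, Gasnikov and Kroshnin [6] reached the rate $1/\varepsilon$ by also bounding the remaining gap by the marginal error. We use all three ideas.

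The closest multi-marginal results treat greedy [11, 12] or random [3, 8] updates. Fan et al. [8] point out that the cyclic order is harder to analyze, and Altschuler and Boix-Adserà [1] discuss it in a remark on polynomial complexity. Carlier [4] proved linear convergence for the cyclic order, with a contraction factor of the form $1-e^{-O(KC_{\max})}/(K+1)$; see also [7]. We know of no earlier proof of the bound $\tilde O(KC_{\max}/\varepsilon)$ for this order. The layer-cake formula is classical, and our new step is its use in the gap estimate (7).

## 3 Background

### 3.1 Sinkhorn's algorithm

For positive functions $v_k$ on $\mathcal X_k$, put

$$
P_v(\mathbf x)=e^{-C(\mathbf x)}\prod_kv_k(x_k),\qquad
\mathbf S_k(a)=\sum_{\mathbf x:\,x_k=a}e^{-C(\mathbf x)}\prod_{i\ne k}v_i(x_i).
$$

The $k$th marginal of $P_v$ is $v_k\mathbf S_k$.

**Algorithm 1 (Sinkhorn).** Start from any positive $v^{(0)}$. In iteration $\ell\ge1$, for $k=0,\dots,K$ in turn, set $v_k^{(\ell)}=\mu_k/\mathbf S_k^{(\ell)}$. Here $\mathbf S_k^{(\ell)}$ is computed from $v_i^{(\ell)}$ for $i<k$ and $v_i^{(\ell-1)}$ for $i>k$.

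Adding a constant to $C$ does not change $P_{v^{(\ell)}}$ for $\ell\ge1$. A bound in terms of $\max C$ therefore presupposes a normalization, which in [12] is $C\ge0$. We write

$$
C_{\max}=\max C-\min C,
$$

which is at most $\max C$ under that convention.

### 3.2 Approximate solutions

A probability measure of the form $P_v$ solves (1) exactly for its own marginals (see Appendix B.1). Its only defect is infeasibility. The term "$\varepsilon$-approximate" is not defined in [10], but the result invoked there, [12, Theorem 4.3], bounds the $\ell_1$ violation of the constraints. We accordingly adopt the following definition.

**Definition 3.1.** A probability measure $P_v$ is an *$\varepsilon$-approximate solution* of (1) if $\|P_v-\pi\|_1\le\varepsilon$ for some $\pi\in\Pi$.

This implies that every marginal is within $\varepsilon$ of its target, which is the criterion of [11]. It is also the property that [12, Theorem 4.4] extracts from the stopping rule of that paper. Other criteria are treated in Section 6.

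## 4 The Lifted Problem

The priors of [10] are Gaussian autoregressive processes (GAPs). These are stationary solutions of $q(d/dt)\,\omega=\sigma\xi$, where $q$ is a polynomial of degree $m$ and $\xi$ is white noise. The position together with its first $m-1$ derivatives is a Markov process.

Write its state at the $k$th time as $\mathbf z_k=(x_k,\mathbf y_k)\in\mathcal Z_k=\mathcal X_k\times\mathcal Y_k$. Integrals over $\mathcal Z_k$ use counting measure in $x_k$ and Lebesgue measure in $\mathbf y_k$. If $\tilde\Sigma$ is the joint covariance of the states, the Markov property gives a factorization, which in turn defines the cost:

$$
\Phi(\mathbf z):=e^{-\frac12\mathbf z^\top\tilde\Sigma^{-1}\mathbf z}=\prod_{k=1}^K\Phi_k(\mathbf z_{k-1},\mathbf z_k),
\qquad e^{-C(\mathbf x)}=\int\Phi(\mathbf x,\mathbf y)\,d\mathbf y.\tag{2}
$$

The *lifted problem* minimizes the mean of $\frac12\mathbf z^\top\tilde\Sigma^{-1}\mathbf z$ minus the entropy. That is, it asks for

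$$
\min_p\int p\log\frac p\Phi\,d\mathbf z\tag{3}
$$

over probability densities $p$ under which each $x_k$ has law $\mu_k$.

Our proof uses only that the $\Phi_k$ are positive and measurable and that their product is integrable.

## 5 Belief Propagation

Let $T_k$ be the integral operator with kernel $\Phi_k$, and $T_k^\top$ its transpose:

$$
T_kf=\int\Phi_k(\cdot,\mathbf z_k)f(\mathbf z_k)\,d\mathbf z_k,\qquad
T_k^\top f=\int\Phi_k(\mathbf z_{k-1},\cdot)f(\mathbf z_{k-1})\,d\mathbf z_{k-1}.
$$

In this notation, the algorithm of [10] reads as follows.

**Algorithm 2 (Belief propagation).** Start from any positive functions $\beta_k^{(0)}$ on $\mathcal X_k$, and fix $\delta_K^+\equiv1$ and $\delta_0^-\equiv1$. Iteration $\ell\ge1$ has two passes.

1. For $k=K,\dots,1$, set $\delta_{k-1}^+=T_k(\beta_k^{(\ell-1)}\delta_k^+)$.
2. For $k=0,\dots,K$, set $\delta_k^-=T_k^\top(\beta_{k-1}^{(\ell)}\delta_{k-1}^-)$ if $k\ge1$, and then
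$$
\gamma_k^{(\ell)}=\int\delta_k^-\delta_k^+\,d\mathbf y_k,\qquad\beta_k^{(\ell)}=\mu_k/\gamma_k^{(\ell)}.
$$

Put $N=K+1$ and $P^{(\ell)}=P_{\beta^{(\ell)}}$. The *residual* of iteration $\ell$ is the sum of the marginal errors, each measured just before it is corrected:

$$
\rho_\ell=\sum_{k=0}^K\big\|\beta_k^{(\ell-1)}\gamma_k^{(\ell)}-\mu_k\big\|_1.
$$

It can be read off from the messages, so it serves as a stopping rule.

**Theorem 5.1.** *Let $C$ be given by (2). If $\beta^{(0)}=v^{(0)}$, then*

$$
\gamma_k^{(\ell)}=\mathbf S_k^{(\ell)},\qquad\beta_k^{(\ell)}=v_k^{(\ell)}\qquad\text{for all }\ell\ge1,\ k\in[K].
$$

*Moreover:*

*(1) Let $0<\varepsilon\le1$ and $L=C_{\max}+\log(N^2/\varepsilon)$. From any initialization, some iteration*

$$
2\le\ell\le3+\frac{4N(L+2)}\varepsilon
$$

*has $\rho_\ell\le\varepsilon$. Whenever $\ell\ge2$ and $\rho_\ell\le\varepsilon$, the measure $P^{(\ell)}$ is an $\varepsilon$-approximate solution of (1), and the exact solution $P^*$ satisfies $\mathrm D(P^*|P^{(\ell)})\le(L+1)\varepsilon$.*

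*(2) Algorithm 2 has a fixed point $\beta^*$, unique up to constant factors with product one. The unique solution of (3) is*

$$
p^*(\mathbf z)=\prod_{k=1}^K\Phi_k(\mathbf z_{k-1},\mathbf z_k)\prod_{k=0}^K\beta_k^*(x_k).
$$

Part (1) is the bound $\tilde O(KC_{\max}/\varepsilon)$ of [10]. The division by $\varepsilon^{-1}$ in the statement there is a misprint: the accompanying proof asserts the order $K\big(C_{\max}+\log(KnC_{\max}/\varepsilon)\big)/\varepsilon$ for supports of size $n$.

The proof is in Appendix B.1, and its main idea is as follows. The gap $\mathrm D(P^*|P^{(\ell)})$ is a sum of $N$ terms, and estimating them separately loses a factor of $N$. We instead group them into intervals of coordinates. Exchanging the scalings on a whole interval for others of equal mass changes the mass of $P_v$ by a factor of at most $e^{C_{\max}}$, however long the interval is.

## 6 Time complexity under other criteria

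Theorem 5.1 also controls two more demanding measures of error.

The first is the absolute error in the optimal value. This value is $\sum_k\langle\log(\beta_k^*/\mu_k),\mu_k\rangle$. Substituting $\beta^{(\ell)}$ for $\beta^*$ underestimates it by exactly $\mathrm D(P^*|P^{(\ell)})$, so error $\varepsilon$ is reached in $\tilde O(KC_{\max}^2/\varepsilon)$ iterations.

The second sums the marginal errors of one and the same iterate, as is done for greedy updates in [12]:

$$
E_\ell=\sum_k\|P_k^{(\ell)}-\mu_k\|_1.
$$

The last marginal is exact. Applying the theorem with $\varepsilon/K$ therefore gives $E_\ell\le\varepsilon$ within $\tilde O(K^2C_{\max}/\varepsilon)$ iterations.

Neither criterion can be used in the original statement.

**Proposition 6.1.** *Even for one-dimensional GAP priors and two-point supports, $\tilde O(KC_{\max}/\varepsilon)$ iterations of Algorithm 2 do not always suffice to reach:*

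*(a) an iterate whose objective value differs from the optimum by at most $\varepsilon$, or one with $\mathrm D(P^*|P^{(\ell)})\le\varepsilon$;*

*(b) an iterate with $E_\ell\le\varepsilon$.*

The examples are in Appendix B.2.

## 7 Discussion and Future Directions

The chain structure is used only to identify the two algorithms. The iteration bound therefore holds for cyclic Sinkhorn iteration with any finite cost.

For the criterion $E_\ell\le\varepsilon$, our results place the exponent of $K$ in a bound $\tilde O(K^\alpha C_{\max}/\varepsilon)$ between $3/2$ and $2$, and we do not know its value. Like the original theorem, ours concerns exact messages. The effect of truncating them in a finite basis is a separate question.

## A List of notation

- $[K]=\{0,\dots,K\}$ and $N=K+1$.
- An *interval* is a nonempty set of consecutive elements of $[K]$. It is *proper* if it differs from $[K]$.
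- $P_k$ is the $k$th marginal of $P$, and $|P|$ is its total mass.
- $\langle f,g\rangle$ is the sum or integral of $fg$. A function of $x_k$ is also regarded as a function of $\mathbf x$ or of $\mathbf z_k$.
- $\mathrm D(P|Q)=\langle\log(P/Q),P\rangle$. For probability measures, Pinsker's inequality states that $\mathrm D(P|Q)\ge\frac12\|P-Q\|_1^2$.

## B Additional results and omitted proofs

We first record the decomposition behind the iteration bound.

**Lemma B.1.** *Let $P^0,\dots,P^K$ be probability measures on $\mathcal X$ with $\sum_{k=1}^K\|P^k-P^{k-1}\|_1\le\rho$. There are nonnegative measures $M^I$, indexed by intervals, such that*

$$
P^k=\sum_{I\ni k}M^I\quad(k\in[K]),\qquad\sum_{I\text{ proper}}|M^I|\le\rho,\qquad1-|M^{[K]}|\le\rho/2.
$$

*Proof.* Let $M^I(\mathbf x)$ be the Lebesgue measure of the set of levels $u>0$ for which $I$ is a maximal interval in $\{k:P^k(\mathbf x)>u\}$. Each level below $P^k(\mathbf x)$ contributes to exactly one interval containing $k$. This proves the identity.

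A maximal interval starts at $k\ge1$ exactly when $P^{k-1}(\mathbf x)\le u<P^k(\mathbf x)$. The intervals starting at $k$ thus have total mass $|(P^k-P^{k-1})_+|=\frac12\|P^k-P^{k-1}\|_1$. Hence the intervals missing $0$ have total mass at most $\rho/2$. By symmetry, so do those missing $K$, which proves the first inequality.

Finally, $|P^K|=1$ shows that $1-|M^{[K]}|$ is the mass of the intervals that contain $K$ and miss $0$. ∎

### B.1 Proof of Theorem 5.1

**Equivalence.** Let nonnegative functions $b_i$ on $\mathcal X_i$ act by multiplication. By (2) and Tonelli's theorem, for each $k$,

$$
\sum_{\mathbf x}e^{-C(\mathbf x)}\prod_ib_i(x_i)
=\big\langle T_k^\top b_{k-1}\cdots T_1^\top b_0\mathbf 1,\ b_k\,T_{k+1}b_{k+1}\cdots T_Kb_K\mathbf 1\big\rangle.
$$

Take $b_i=\beta_i^{(\ell)}$ for $i<k$ and $b_i=\beta_i^{(\ell-1)}$ for $i>k$, and let $b_k$ be the indicator of a point $a$. The left side is $\mathbf S_k(a)$ for these scalings. The right side is $\langle\delta_k^-,b_k\delta_k^+\rangle=\gamma_k^{(\ell)}(a)$. The two algorithms therefore obey the same recursion.

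**Part (2).** An iteration updates each scaling once, so $\beta$ is a fixed point if and only if $P_\beta\in\Pi$.

By compactness, (1) has a minimizer $P^*$. It has no zero entry: since $t\log t$ has slope $-\infty$ at $0$, a small step towards $\bigotimes_k\mu_k$ would otherwise lower the objective. Lagrange multipliers now show that $C+\log P^*$ is a sum of functions of one coordinate. Thus $P^*=P_{v^*}$ for some $v^*$, which is a fixed point.

For any fixed point $\beta^*$, the function $p^*=\Phi\prod_k\beta_k^*$ has $\mathbf x$-marginal $P_{\beta^*}$, so it is feasible for (3). Every feasible $p$ satisfies

$$
\int p\log\frac p\Phi=\mathrm D(p|p^*)+\sum_k\langle\log\beta_k^*,\mu_k\rangle.
$$

The last sum does not depend on $p$, so $p^*$ is the unique minimizer.

The same identity, with $e^{-C}$ in place of $\Phi$, shows that any probability measure $P_v$ is the unique solution of (1) for its own marginals. In particular $P_{\beta^*}=P^*$, which determines $\beta^*$ up to constants with product one.

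**Part (1).** Write $D_\ell=\mathrm D(P^*|P^{(\ell)})$, and fix $\ell\ge2$. Let $P^{-1}=P^{(\ell-1)}$, and let $P^k$ be the measure just after update $k$ of iteration $\ell$, so that $P^K=P^{(\ell)}$. These are probability measures, and

$$
P^k=P^{k-1}\frac{\mu_k}{P_k^{k-1}},\qquad P_k^k=\mu_k,\qquad\|P^k-P^{k-1}\|_1=\|\mu_k-P_k^{k-1}\|_1.\tag{4}
$$

The last quantities sum to $\rho_\ell$. By (4), Pinsker's inequality and Cauchy–Schwarz,

$$
D_{\ell-1}-D_\ell=\sum_k\mathrm D(\mu_k|P_k^{k-1})\ge\frac{\rho_\ell^2}{2N}.\tag{5}
$$

Apply Lemma B.1 to $P^0,\dots,P^K$. Put $M=M^{[K]}$ and $s=1-|M|\le\rho_\ell/2$.

*The residual bounds the distance to $\Pi$.* Since $M\le P^k$, each $\mu_k-M_k$ is nonnegative and has mass $s$. Therefore

$$
\pi=M+s^{-K}\bigotimes_k(\mu_k-M_k)
$$

belongs to $\Pi$, where we take $\pi=M$ if $s=0$. Both $\pi$ and $P^{(\ell)}$ dominate $M$, so $\|\pi-P^{(\ell)}\|_1\le2s\le\rho_\ell$.

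*The residual bounds the gap.* Let $v=\beta^{(\ell)}$. By moving constants into $v_K^*$, arrange that $|v_k^*|=|v_k|$ for all $k<K$. For an interval $I$ with right endpoint $j$, put $w_I=\prod_{k\in I}v_k^*/v_k$. We claim that

$$
\langle w_I,M^I\rangle\le|w_IP^j|\le e^{C_{\max}}.\tag{6}
$$

The first inequality holds because $M^I\le P^j$. For the second, note that any scalings $u$ satisfy

$$
e^{-\max C}\prod_k|u_k|\le|P_u|\le e^{-\min C}\prod_k|u_k|.
$$

The measure $w_IP^j$ is obtained from $P^j$ by replacing $v_k$ with $v_k^*$ for $k\in I$. Its product $\prod_k|u_k|$ equals that of $P^j$ if $j<K$, and that of $P^*$ if $j=K$. Both of these measures have mass one, so (6) follows.

Since $P_k^*=\mu_k=P_k^k$, Lemma B.1 gives

$$
D_\ell=\sum_k\Big\langle\log\frac{v_k^*}{v_k},P^k\Big\rangle=\sum_I\langle\log w_I,M^I\rangle.
$$

For $I=[K]$ we have $w_IM\le w_IP^K=P^*$. The inequality $\log w\le w-1$ then bounds this term by $1-|M|\le\rho_\ell$. For the proper intervals, of which there are fewer than $N^2$, use $\log w\le L-1+e^{-L}w$ together with (6). As $L\ge\log4>1$, we obtain

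$$
D_\ell\le\rho_\ell+(L-1)\rho_\ell+N^2e^{C_{\max}-L}=L\rho_\ell+\varepsilon.\tag{7}
$$

This proves both assertions about an iteration with $\rho_\ell\le\varepsilon$.

*Counting iterations.* Put $B=2N(L+2)$ and $t=\lceil B/\varepsilon\rceil$. Suppose that $\rho_\ell>\varepsilon$ for all $2\le\ell\le2t+1$, and let $A_\ell=\sum_{i=\ell}^{2t+1}\rho_i^2$. By (5), (7) and $\rho_\ell\le2N$,

$$
A_\ell\le\rho_\ell^2+2ND_\ell\le B\rho_\ell.
$$

Hence, for $2\le\ell\le2t$,

$$
\frac1{A_{\ell+1}}-\frac1{A_\ell}=\frac{\rho_\ell^2}{A_\ell A_{\ell+1}}\ge\frac1{B^2}.
$$

Summing over $2\le\ell\le t+1$ gives $A_{t+2}<B^2/t\le t\varepsilon^2$. But $A_{t+2}$ has $t$ terms, each larger than $\varepsilon^2$, which is a contradiction. Since $2t+1\le3+4N(L+2)/\varepsilon$, the theorem follows. ∎

### B.2 Proof of Proposition 6.1

In both examples $\mathcal X_k=\{\pm1\}$, and we write $u_k=\log\big(\beta_k(1)/\beta_k(-1)\big)$.

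**(a)** Take $K=1$ and $c\ge12$. An Ornstein–Uhlenbeck prior of suitable variance gives $C=c\,\mathbf 1_{x_0\ne x_1}$ up to a constant. Put $a=3/c$, $\mu_0(1)=\frac12+a$ and $\mu_1(1)=\frac12-a$, and start from $u_0=u_1=0$.

The ratio $\mathbf S_0(1)/\mathbf S_0(-1)=(e^{u_1}+e^{-c})/(e^{u_1-c}+1)$ lies between $1$ and $e^{u_1}$, and symmetrically for $\mathbf S_1$. Each update therefore increases $\max_k|u_k|$ by at most $\log\frac{1+2a}{1-2a}\le5a$. For $1\le\ell\le c^2/120$ we get $|u_k|\le c/4$, and so

$$
P^{(\ell)}(x_0\ne x_1)\le e^{-3c/4}.
$$

The objective value of $P^{(\ell)}$ is then at most $ce^{-3c/4}+\log16<3$. Every feasible measure gives mass at least $2a$ to $\{x_0\ne x_1\}$, so the optimum is at least $6$. The log-sum inequality on this event and its complement also gives

$$
\mathrm D(P^*|P^{(\ell)})\ge2a\cdot\frac{3c}4-\log2>3.
$$

Thus even $\varepsilon=1$ requires more than $C_{\max}^2/120$ iterations.

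**(b)** We adapt the equicorrelated example of Sun and Ye [14] for cyclic coordinate descent. Let $N$ be large and $\eta=N^{-20}$, and define $J$ by $e^{-2JK}=\eta$. Take uniform marginals and

$$
C(\mathbf x)=-\frac J2\Big(\sum_kx_k\Big)^2,\qquad\text{so that }C_{\max}=O(N\log N).
$$

All implied constants below are absolute.

*The cost is a limit of GAP costs.* Consider the GAP with

$$
q(s)=(s+16h^3\Omega^{-2})\big((s+h)^2+\Omega^2\big)^2.
$$

Its spectral density is proportional to $\Omega^6/|q(i\tau)|^2$. Let $\Omega\to\infty$. Substitute $\tau=16h^3\Omega^{-2}r$ on $|\tau|\le\Omega/2$, and $\tau=\pm\Omega+r$ on the two remaining half-lines. Dominated convergence shows that the covariance at lag $t$ is proportional to

$$
1+\cos(\Omega t)(1+h|t|)e^{-h|t|}+o(1).
$$

For large $h$, the covariance matrix at the observation times can thus be made arbitrarily close to any positive multiple of $\mathrm{Id}+\mathbf 1\mathbf 1^\top$. The inverse of this matrix is $\mathrm{Id}-\mathbf 1\mathbf 1^\top/(N+1)$, so a suitable multiple gives $C$ on $\{\pm1\}^N$ up to a constant. Finitely many iterations depend continuously on the cost, and it suffices to treat $C$ itself.

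*The updates.* A configuration with $s$ minority signs has weight proportional to $\eta^{s(N-s)/K}\exp(\frac12\sum_ju_jx_j)$. Let $U=\sum_ju_j$, and assume for now that

$$
\max_j|u_j|\le2N^{-1/2},\qquad|U|\le\eta^{1/2}.\tag{8}
$$

For $2\le s\le N/2$ we have $s(N-s)/K\ge\frac32+\frac s8$, by concavity and a check at the endpoints. These configurations therefore have total weight $O\big(\eta^{3/2}\sum_s(eN\eta^{1/8})^s\big)=O(\eta^{3/2})$. The event $\{x_k=\pm1\}$ then has weight

$$
e^{\pm U/2}\Big(1+\eta\sum_{j\ne k}e^{\mp u_j}+\eta e^{\pm u_k}+O(\eta^{3/2})\Big),
$$

so the log-odds of $x_k$ are

$$
\theta_k=U-2\eta\sum_j\sinh u_j+4\eta\sinh u_k+O(\eta^{3/2}).\tag{9}
$$

Update $k$ subtracts $\theta_k$ from $u_k$. It leaves $\theta_k=0$ and $U=O(N\eta)$.

Start from $u_k=N^{-1/2}\cos(2\pi k/N)$, for which $U=0$. The first update moves $u_0$ by $O(N\eta)$. At every later update $\theta_{k-1}=0$, with indices taken modulo $N$, and (9) gives

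$$
u_k\leftarrow u_k-4\eta(\sinh u_k-\sinh u_{k-1})+O(\eta^{3/2}).\tag{10}
$$

The main term is a convex combination of $u_k$ and $u_{k-1}$. Over $N^2/\eta$ iterations, $\max_j|u_j|$ therefore grows by at most $O(N^3\eta^{1/2})=O(N^{-7})$. By induction, (8) holds throughout this period.

*A slowly decaying mode.* Put $\zeta=e^{2\pi i/N}$ and $F=\sum_k\zeta^ku_k$. Initially $F=\sqrt N/2$, and the first iteration changes $F$ by $O(N\eta)$. By (8),

$$
|F|\le2\sqrt N,\qquad\sum_k\zeta^k\sinh u_k=F+O(N^{-1/2}).
$$

In each later iteration, evaluating the right side of (10) at the start of the iteration introduces an error $O(\eta^2)$. Summing against $\zeta^k$, we find that one iteration acts as

$$
F\leftarrow\big(1-4\eta(1-\zeta)\big)F+O(\eta N^{-3/2}).
$$

The multiplier has real part $1-O(\eta N^{-2})$, so $|F|$ falls by at most $O(\eta N^{-3/2})$ per iteration. Hence $|F|\ge\sqrt N/4$ for $\kappa N^2/\eta$ iterations, where $\kappa\in(0,1]$ is an absolute constant.

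During these iterations, (9) and $\sum_k\zeta^k=0$ give

$$
E_\ell=\sum_k|\tanh(\theta_k/2)|\ge\frac13\Big|\sum_k\zeta^k\theta_k\Big|\ge\Big(\frac13-o(1)\Big)\eta\sqrt N.
$$

With $\varepsilon=\eta\sqrt N/4$, reaching $E_\ell\le\varepsilon$ takes at least $\kappa N^{5/2}/(4\varepsilon)$ iterations. On the other hand, $KC_{\max}/\varepsilon=O(N^2\log N/\varepsilon)$. Since $K$, $C_{\max}$ and $1/\varepsilon$ are bounded by powers of $N$, polylogarithmic factors cannot close this gap. ∎
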